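# The convergence rate of mesh adaptive direct search on convex finite-max problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mesh adaptive direct search (MADS) is a standard derivative-free method for nonsmooth minimization, but its convergence theory gives no rate. We determine the rate on nondegenerate convex finite-max functions on $\mathbb R^n$. It is logarithmic, with an exponent set by the dimension $\nu$ of the $\mathcal V$-space at the minimizer, where $1\le\nu\le n-1$. For OrthoMADS with uniformly random seeds and no search step, the expected error after $N$ iterations has exact order $(\log N)^{-2/\nu}$. On reaching poll size $\Delta$, it has exact order $(\log(1/\Delta))^{-2/\nu}$. This holds for every such function whose $\mathcal U$-space contains no coordinate axis, almost every starting point and every polling order. For the original, deterministic OrthoMADS and almost every orientation of the function, there are starting points from which halving an error $\varepsilon$ takes at least $\exp(\varepsilon^{-\nu/2+o(1)})$ iterations.

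## 1 Introduction

This paper concerns the unconstrained problem
$$\min_{x\in\mathbb R^n}f(x),\qquad f(x)=\max_{i=1,\dots,m}f_i(x),$$
where $f$ is convex, the $f_i$ are smooth and only function values are available. A minimizer typically lies on a ridge, a manifold along which several subfunctions agree. The tangent and normal spaces of the ridge are the $\mathcal U$-space and the $\mathcal V$-space of Lemaréchal, Oustry and Sagastizábal [13].

One way to solve the problem is to model this structure. Hare, Planiden and Sagastizábal [10] do so in their derivative-free version of the $\mathcal{VU}$-algorithm [14]. Another way is to poll in a set of directions that becomes dense. This is the approach of MADS [2] and its instance OrthoMADS [1], on which the solver NOMAD is based. Both approaches have convergence theorems, yet they perform very differently. On the random problems of [10], where $\dim\mathcal V$ grows with $n$, the average accuracy of NOMAD falls from 1.47 digits for $n=10$ to 0.13 digits for $n=50$. This raises the question of what it costs to ignore the $\mathcal{VU}$-structure.

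We answer the question for the poll step, which is the part of MADS that carries its convergence guarantee. Let $\bar x$ be the minimizer and $\nu=\dim\mathcal V$. For OrthoMADS with random seeds in place of Halton points, Theorem 4.6 shows that
$$\mathbb E f(x_N)-f(\bar x)\asymp(\log N)^{-2/\nu}.$$
An expected error $\varepsilon$ therefore takes $\exp(\Theta(\varepsilon^{-\nu/2}))$ iterations. It also takes a poll size of $\exp(-\Theta(\varepsilon^{-\nu/2}))$. These statements hold for each individual function in the class. For example, the rate on $|x_1+2x_2|+\|x\|^2$ in the plane is $(\log N)^{-2}$. Theorem 5.2 gives a lower bound with the same exponent for the deterministic algorithm of [1]. The slowness is not forced by the oracle, since convex functions can be minimized at a linear rate from their values [15].

The mechanism is as follows. On the ridge, at distance $r$ from $\bar x$, a fraction of order $r^\nu$ of all directions gives descent. OrthoMADS attaches one set of directions to each new smallest poll size, so it halves the poll size about $r^{-\nu}$ times before it finds a useful set. A success doubles the poll size, but it also changes the directions. The method must then cross a distance of order $r$ with exponentially short steps. Most of our work goes into showing that nothing during this exponentially long time lets it move faster.

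The notation and assumptions are given next. Section 2 presents the $\mathcal{VU}$-geometry and the algorithm, and discusses related results. Section 3 develops estimates for random polls. Section 4 proves the rate, Section 5 treats Halton seeds, and Section 6 describes what remains open.

### 1.1 Notation

The norm is Euclidean, $e_1,\dots,e_n$ are the canonical vectors, and $B(x,R)$ is a closed ball. A step $z$ *improves* at $x$ if $f(x+z)<f(x)$. By convexity, $z$ and $-z$ cannot both improve. A *slab* is the region between two parallel hyperplanes.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $f$ and $n$ and, in Sections 2–4, on the starting point. We write $a\asymp b$ for $cb\le a\le Cb$.

### 1.2 Assumptions

**Assumption 1.1.** The function $f=\max_if_i$ is convex, and each $f_i$ is of class $\mathcal C^2$.

**Assumption 1.2.** There is a minimizer $\bar x$, and $f(x)\ge f(\bar x)+c\|x-\bar x\|^2$ near $\bar x$.

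The minimizer is then unique and the lower level sets are compact. Set
$$A=\{i:f_i(\bar x)=f(\bar x)\},\quad g_i=\nabla f_i(\bar x),\quad \mathcal V=\operatorname{span}\{g_i-g_j:i,j\in A\},\quad\mathcal U=\mathcal V^\perp .$$

**Assumption 1.3.** The vectors $g_i$, $i\in A$, are affinely independent, $0\in\operatorname{ri}\partial f(\bar x)$, and $\nu=\dim\mathcal V=|A|-1$ satisfies $1\le\nu\le n-1$.

**Assumption 1.4** (Sections 3 and 4 only). No canonical vector $e_j$ lies in $\mathcal U$.

In all proofs we translate so that $\bar x=0$ and $f(\bar x)=0$. The orthogonal projection onto $\mathcal V$ is denoted by $P$.

## 2 Background and $\mathcal{VU}$-theory

### 2.1 A normal form

By Assumption 1.3, there are unique weights $\lambda_i>0$, $i\in A$, with $\sum\lambda_i=1$ and $\sum\lambda_ig_i=0$. In particular, each $g_i$ is a nonzero vector in $\mathcal V$. The map $v\mapsto(g_i^\top v)_{i\in A}$ is an isomorphism from $\mathcal V$ onto $\{y:\sum\lambda_iy_i=0\}$. We may therefore define $\varphi(x)\in\mathbb R$, $v(x)\in\mathcal V$ and $\psi$ by
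$$\varphi=\sum_{i\in A}\lambda_if_i,\qquad g_i^\top v(x)=f_i(x)-\varphi(x)\quad(i\in A),\qquad\psi(v)=\max_{i\in A}g_i^\top v .$$
The function $\psi$ is Lipschitz and positively homogeneous. Since all the weights are positive, $\psi(v)\asymp\|v\|$ on $\mathcal V$. The *ridge* is the set $\{v(x)=0\}$ near $0$.

**Lemma 2.1.** *There are $\rho_0>0$ and $C_0\ge1$ such that, whenever $\|x\|,\|x+z\|\le\rho\le\rho_0$,*
$$f(x)=\varphi(x)+\psi(v(x))\asymp\|x\|^2+\|Px\|,\tag{2.1}$$
$$|\varphi(x+z)-\varphi(x)|+\|v(x+z)-v(x)-Pz\|\le C\rho\|z\|,\tag{2.2}$$
$$z\text{ improves at }x\ \Longrightarrow\ \|Pz\|<C_0\big(\|v(x)\|+\rho\|z\|\big).\tag{2.3}$$
*Moreover, $\nabla^2\varphi(0)$ is positive definite on $\mathcal U$.*

*Proof.* Only indices in $A$ are active near $0$, which gives the equality in (2.1). The maps $\varphi$ and $v$ are $\mathcal C^2$ and vanish at $0$, with $\nabla\varphi(0)=0$ and $Dv(0)=P$. This gives (2.2) and $f(x)=\psi(Px)+O(\|x\|^2)$. Together with Assumption 1.2, it proves the rest of (2.1). By (2.2),
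$$f(x+z)-f(x)\ge\psi(Pz)-C\|v(x)\|-C\rho\|z\|,$$
which gives (2.3). Finally, the ridge is a manifold tangent to $\mathcal U$ at $0$, and on it $\varphi=f\ge c\|x\|^2$. ∎

By (2.1), for small $\varepsilon$,
$$f(x)\le\varepsilon\ \Longrightarrow\ \|x\|\le C\sqrt\varepsilon,\ \text{ and every improving step has }\|Pz\|\le C\varepsilon .\tag{2.4}$$

### 2.2 The OrthoMADS algorithm

A *seed* is a unit vector $\omega$, and its reflection is $H(\omega)=I-2\omega\omega^\top$. A *level* is an integer $\ell$, and its poll size is $\Delta=2^{-\ell}$. OrthoMADS [1] rounds a multiple of $\omega$ to an integer vector $q$, with $\|q\|$ as large as possible subject to $\|q\|\le2^{|\ell|/2}$. Its poll points are
$$x\pm\Delta d^j,\qquad \Delta d^j=\min\{1,4^{-\ell}\}\,(\|q\|^2I-2qq^\top)e_j,\qquad j=1,\dots,n .$$
For $\ell\ge0$ we have $\|q-2^{\ell/2}\omega\|\le C$, and hence
$$\|d^j\|\le1,\qquad\|d^j-H(\omega)e_j\|\le C\Delta^{1/2}.\tag{2.5}$$
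One seed $\omega^\ell$ is attached to each level $\ell\ge0$.

**OrthoMADS without a search step**

Step 0: *Initialization.* Choose $x_0$, and set $\ell_0=0$ and $k=0$.

Step 1: *Directions.* Set $\Delta_k=2^{-\ell_k}$. If $\ell_k$ equals the *finest level* $\max_{j\le k}\ell_j$, use the seed $\omega^{\ell_k}$ and call the iteration *stored*. Otherwise use a new seed and call the iteration *fresh*.

Step 2: *Poll.* If some poll point improves on $x_k$, declare a success, let $x_{k+1}$ be any such point, and set $\ell_{k+1}=\ell_k-1$. Otherwise declare a failure, and set $x_{k+1}=x_k$ and $\ell_{k+1}=\ell_k+1$.

Step 3: *Loop.* Increase $k$ by one and return to Step 1.

**End algorithm.**

We study two versions.

- In the *deterministic* version [1], seeds are the normalized vectors $2u_t-\mathbf 1$, where $(u_t)$ is the Halton sequence in $[0,1]^n$. The seed $\omega^\ell$ has index $t=\ell+t_0$ for a fixed $t_0$. A fresh iteration uses the largest earlier index plus one.
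- In the *random* version, all stored and fresh seeds are independent and uniform on the sphere.

The choice in Step 2 may depend on anything except seeds that have not yet been used. This covers complete polling, and opportunistic polling in any order, including orders guided by a model.

For $\ell\ge0$, let $\tau_\ell$ be the first iteration at level $\ell$. Up to that time the iterates lie in a bounded part of $x_0+4^{-\ell}\mathbb Z^n$, and each success visits a new point. Since $\tau_\ell$ equals $\ell$ plus twice the number of successes,
$$\tau_\ell\le C4^{n\ell}.\tag{2.6}$$

### 2.3 Comparison with other results on direct search

For smooth strongly convex functions, a failed poll with a well-conditioned positive spanning set certifies an error $O(\Delta^2)$ [12], and direct search with sufficient decrease converges linearly [4]. For nonsmooth functions, the theory of MADS is asymptotic [1, 2]. Complexity bounds have been obtained by smoothing the objective [6] or by using Goldstein stationarity; see the survey [5]. We know of no earlier rate for the error of MADS on a class of nonsmooth functions.

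The closest negative results concern methods that draw new directions at every iteration. Glasmachers [7] shows that the $(1+1)$ evolution strategy can converge prematurely at a kink. Huang and Zhang [11] prove non-convergence results for the probabilistic direct search of [9], also for nonsmooth convex functions. In our setting the stored seeds prevent such failure, and the question is how much time they cost.

Potentials that combine the objective with a power of the step size, which we use below, are standard in stochastic derivative-free optimization; see [3].

## 3 Random polls and related estimates

Sections 3 and 4 treat the random version under Assumptions 1.1–1.4. Let $\mathcal F_k$ be generated by iterations $0,\dots,k-1$. Let $\mathcal G_k$ be generated by $\mathcal F_k$ and all the stored seeds. The seed of a fresh iteration $k$ is uniform given $\mathcal G_k$, and $\omega^\ell$ is uniform given $\mathcal F_{\tau_\ell}$.

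### 3.1 The poll directions

Call a unit vector $u\in\mathcal U$ *isolating* if the reflection that maps $e_1$ to $u$ maps no other $e_j$ into $\mathcal U$.

**Lemma 3.1.** *Let $\omega$ be uniform, $H=H(\omega)$ and $\Delta\le1$.*

(i) *The vector $He_j$ has a density on the sphere that is bounded below by a positive constant. The probability that it lies in a slab tends to zero with the width, uniformly over slabs.*

(ii) $\mathbb P(\min_j\|Pd^j\|\le a)\le C(a+\Delta^{1/2})^\nu$.

(iii) *Isolating vectors are dense in the unit sphere of $\mathcal U$.*

*Proof.* If the line through $\omega$ makes the angle $\alpha$ with $e_j$, then $He_j$ makes the angle $\pi-2\alpha$ with $e_j$. Changing variables shows that $He_j$ has density proportional to $\|d-e_j\|^{2-n}$. This proves (i). By Assumption 1.4 the density is bounded near $\mathcal U$. The unit vectors with $\|Pd\|\le a$ have measure $O(a^\nu)$, so (ii) follows from (2.5).

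If $\dim\mathcal U=1$, then (iii) follows from orthogonality. Otherwise, the reflection with $He_1=u\in\mathcal U$ satisfies
$$(1-u_1)\,PHe_j=(1-u_1)Pe_j+u_jPe_1\qquad(j\ge2).$$
The right side is affine in $u$ and nonzero at $u=0$. It therefore vanishes at most on a proper affine subspace of $\mathcal U$, which meets the sphere in a nowhere dense set. ∎

By the last part of Lemma 2.1, there is $\delta_0\in(0,1)$ such that, for small $x\ne0$,
$$\|Px\|\le\delta_0\|x\|,\quad\big\|d+x/\|x\|\big\|\le3\delta_0\quad\Longrightarrow\quad\nabla\varphi(x)^\top d\le-c\|x\|.\tag{3.1}$$
Fix a finite set $\mathcal N$ of isolating vectors that is $\delta_0$-dense in the unit sphere of $\mathcal U$. A reflection depends continuously on $He_1$ when $He_1\ne e_1$. Hence there is $\mu\in(0,\delta_0]$ such that, for small poll sizes,
$$\operatorname{dist}(He_1,\mathcal N)\le\mu\quad\Longrightarrow\quad\|Pd^j\|\ge\mu\ \text{ for all }j\ge2.\tag{3.2}$$
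Fix also $u^*\in\mathcal N$. For $w\in\mathcal V$ with $\|w\|\le\frac12$, put
$$d(w)=w+\sqrt{1-\|w\|^2}\,u^*.$$
This unit vector has $\mathcal V$-component $w$ and lies within $2\|w\|$ of $u^*$.

**Definition 3.2.** Let $\kappa>0$. The state $(x,\Delta)$ is *thin* if $f(x+2\Delta d)>f(x)-2\kappa\Delta$ for every unit vector $d$. Iteration $k$ is thin if $(x_k,\Delta_k)$ is thin.

**Lemma 3.3.** *If $\kappa$ and $\rho_0$ are small enough, the following hold whenever $\|x\|+2\Delta\le\rho_0$.*

(i) *If $(x,\Delta)$ is thin, then $\|v(x)\|\le\mu\Delta/(4C_0)$.*

(ii) *Suppose $\|v(x)\|\le\mu\Delta/(4C_0)$. In a poll of size $\Delta$ or $2\Delta$ at $x$ with $\operatorname{dist}(He_1,\mathcal N)\le\mu$, only $\pm d^1$ can improve.*

*Proof.* Let $v=v(x)\neq0$ and
$$w=-\min\Big\{\frac12,\frac{\|v\|}{2\Delta}\Big\}\frac v{\|v\|}.\tag{3.3}$$
By (2.2), the step $2\Delta d(w)$ lowers $f$ by at least $c\min\{\Delta,\|v\|\}-C\rho_0\Delta$. Thinness thus gives $\min\{\Delta,\|v\|\}\le C(\kappa+\rho_0)\Delta$, which proves (i). Part (ii) follows from (2.3) and (3.2) once $C_0\rho_0\le\mu/2$. ∎

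We fix such a $\rho_0$. One more upper bound on $\kappa$ is imposed in the proof of Proposition 4.1.

### 3.2 The length of the path

The next lemma says that a fresh poll rarely succeeds by a small margin.

**Lemma 3.4.** *For every $\delta>0$ there is $\eta>0$ with the following property. At a fresh iteration with $\Delta_k\le\eta$, with probability at least $1-\delta$ given $\mathcal G_k$, the poll either fails or lowers $f$ by at least $\eta\Delta_k$.*

*Proof.* An active gradient is a subgradient, so it is nonzero away from $0$. The $g_i$ are nonzero as well. By compactness, $\|\nabla f_i(x)\|\ge c$ whenever $f(x)\le f(x_0)$ and $f(x)-f_i(x)\le c$.

Write $x=x_k$ and $\Delta=\Delta_k$, and let $i$ be active at $x\pm\Delta d^j$. Then $f(x)-f_i(x)\le C\Delta$, so $\|\nabla f_i(x)\|\ge c$. Also,
$$\frac{f(x\pm\Delta d^j)-f(x)}\Delta=\frac{f_i(x)-f(x)}\Delta\pm\nabla f_i(x)^\top He_j+O(\Delta^{1/2}).$$
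If the left side has absolute value below $\eta$, then $He_j$ lies in one of at most $2m$ slabs of width $O(\eta^{1/2})$, all determined by $\mathcal G_k$. Now apply Lemma 3.1(i). ∎

It follows that, up to a constant factor, only thin stored iterations can carry the method farther than its decrease in $f$.

**Lemma 3.5.** *There is $\eta_1>0$ with the following property. Let $S\le T$ be bounded stopping times for $(\mathcal G_k)$, with $\Delta_k\le\eta_1$ for $S\le k<T$. Let $\Theta$ be the sum of $\Delta_k$ over the thin stored iterations in $[S,T)$. Then*
$$\mathbb E\Big[\sum_{k=S}^{T-1}\Delta_k\,\Big|\,\mathcal G_S\Big]\le C\,\mathbb E\big[\Delta_S+f(x_S)-f(x_T)+\Theta\,\big|\,\mathcal G_S\big].$$

*Proof.* All expectations are conditional on $\mathcal G_S$. Take $\eta$ from Lemma 3.4 with $\delta=1/8$, and put $\Psi_k=\Delta_k+(2/\eta)f(x_k)$. Every iteration raises $\Psi$ by at most $\Delta_k$. A fresh iteration lowers it by at least $\Delta_k/2$ with probability at least $7/8$, and so by at least $\Delta_k/4$ in expectation. Summing,
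$$\frac14\,\mathbb E\sum_{\rm fresh}\Delta_k\le\Delta_S+\frac2\eta\,\mathbb E[f(x_S)-f(x_T)]+\mathbb E\sum_{\rm stored}\Delta_k .$$

It remains to bound the stored iterations that are not thin. Iteration $S$ and the first visits to new finest levels contribute at most $2\Delta_S$. Every other stored iteration follows a failed fresh iteration at the same point with twice the poll size. It thus suffices to bound the sum of $\Delta_j$ over the fresh iterations $j$ for which $(x_j,\Delta_j/2)$ is not thin.

At such an iteration some step of length $\Delta_j$ lowers $f$ by $\kappa\Delta_j$. By Lipschitz continuity, (2.5) and Lemma 3.1(i), the poll succeeds with probability at least a constant $\alpha>0$, provided $\eta_1$ is small. Lemma 3.4 with $\delta=\alpha/2$ then shows that the expected decrease is at least $c\Delta_j$. So the expected sum of these $\Delta_j$ is at most $C\,\mathbb E[f(x_S)-f(x_T)]$. ∎

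## 4 Convergence

Write $\varepsilon_\ell=f(x_{\tau_\ell})$ for the error when level $\ell$ is first reached.

### 4.1 The upper bound

**Proposition 4.1.** *For all $\ell\ge0$ and $i\ge1$, we have $\mathbb E[\varepsilon_{\ell+i}\mid\mathcal F_{\tau_\ell}]\le Ci^{-2/\nu}$.*

*Proof.* Let $x=x_{\tau_\ell}$, $\varepsilon=\varepsilon_\ell$ and $\Delta=2^{-\ell}$. Suppose first that $\Delta\le c_1\varepsilon$ for a small constant $c_1$. We find a radius $R\ge c\varepsilon$, a slope $s\le C$ with $Rs\ge c\varepsilon$, and an event for $\omega^\ell$ of probability at least $c\varepsilon^{\nu/2}$, on which the following holds.

> $(*)$ Every stored iteration of level $\ell$ at a point of $B(x,R)$ succeeds. If it is thin, it lowers $f$ by at least $s\Delta$.

By (2.1), there is $\theta>0$ such that $\|x\|^2\le\theta\varepsilon$ implies $f(x-Px)\le\varepsilon/2$ for small $\varepsilon$. Let $\bar\varepsilon$ be a small constant.

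*Case 1: $\varepsilon>\bar\varepsilon$ or $\|x\|^2\le\theta\varepsilon$.* Take $y=0$ if $\varepsilon>\bar\varepsilon$, and $y=x-Px$ otherwise. Then $f(y)\le\varepsilon/2$ and $t=\|y-x\|\asymp\varepsilon$. For $x'\in B(x,c\varepsilon)$ and $d$ within a small constant of $(y-x)/t$, we have $f(x'+td)\le f(x')-\varepsilon/4$. By convexity,
$$f(x'+t'd)\le f(x')-c_2t'\qquad(0\le t'\le t).$$
The constant $c_2$ does not depend on $\kappa$, and we require $\kappa\le c_2$. Then no state $(x',\Delta)$ in the ball is thin. By Lemma 3.1(i), $(*)$ holds with probability at least $c$, with $R=c\varepsilon$ and $s=1$.

*Case 2: $\varepsilon\le\bar\varepsilon$ and $\|x\|^2>\theta\varepsilon$.* Here $r=\|x\|\asymp\sqrt\varepsilon$ and $\|Px\|=O(r^2)$. Choose $u\in\mathcal N$ within $2\delta_0$ of $-x/r$, and consider the event
$$\|He_1-u\|\le\mu,\qquad\|Dv(x)He_1\|\le c_3r .$$
The kernel of $Dv(x)$ has codimension $\nu$ and is within $O(r)$ of $\mathcal U$. The event therefore has probability at least $cr^\nu$.

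For $i\in A$ we have $\nabla f_i^\top d=\nabla\varphi^\top d+g_i^\top Dv\,d$. If $c_3$ and $c_1$ are small, (3.1) and (2.5) give
$$\nabla f_i(x')^\top d^1\le-cr\qquad\text{for all }i\in A,\ x'\in B(x,2R),$$
where $R$ is a small multiple of $r$. So $d^1$ lowers $f$ by at least $cr\Delta$ everywhere in $B(x,R)$. At a thin state it is the only improving direction, by Lemma 3.3. This proves $(*)$ with $s=cr$.

In both cases we may shrink $R$ by a constant factor so that $R\le\eta_1/2$. On the event $(*)$, let $S=\tau_\ell$, and let $T$ be the first time at which $\sum_{k=S}^{T-1}\Delta_k\ge R$. Before $T$ the iterates stay in $B(x,R)$ and $\Delta_k\le2R$. Level $\ell$ cannot fail there, so $T<\tau_{\ell+1}$. Lemma 3.5 and $(*)$ give
$$R\le C\Delta+C(1+1/s)\,\mathbb E[\varepsilon_\ell-\varepsilon_{\ell+1}\mid\mathcal G_S].$$
For small $c_1$, the expected decrease on this event is thus at least $cRs\ge c\varepsilon$. Allowing also for $\Delta>c_1\varepsilon$, we obtain at every level
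$$\mathbb E[\varepsilon_{\ell+1}\mid\mathcal F_{\tau_\ell}]\le\varepsilon_\ell-c\,\varepsilon_\ell^{1+\nu/2}+C2^{-\ell}.$$

By Jensen's inequality, the nonincreasing sequence $b_i=\mathbb E[\varepsilon_{\ell+i}\mid\mathcal F_{\tau_\ell}]$ satisfies $b_{i+1}\le b_i-cb_i^{1+\nu/2}+C2^{-i}$. If $cb_{2i}^{1+\nu/2}\le2C2^{-i}$, then $b_{2i}$ is exponentially small. Otherwise $b_j^{-\nu/2}$ increases by at least a constant at each step $j\in[i,2i)$. In both cases $b_{2i}\le Ci^{-2/\nu}$, and the claim follows. ∎

### 4.2 The lower bound

Put $\beta=1/(50n)$, and let $M$ be a large constant, fixed in the next proof. Call level $\ell$ *$r$-steep* if its stored directions satisfy
$$\min_j\|Pd^j\|\ge Mr+2^{-\beta\ell}.$$
By Lemma 3.1(ii),
$$\mathbb P(\text{level }\ell\text{ is not }r\text{-steep})\le C(r^\nu+2^{-\beta\ell}).\tag{4.1}$$
We first show that a steep level cannot sustain a long zigzag along the ridge.

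**Lemma 4.2.** *Let $r$ be small, let $2^{-\ell}\le r$, and suppose level $\ell$ is $r$-steep. For any bounded stopping time $S$, the expected number, given $\mathcal G_S$, of thin stored iterations $k\ge S$ of level $\ell$ with $\|x_k\|\le r$ is at most $C2^{\ell/50}$.*

*Proof.* Put $\Delta=2^{-\ell}$ and $a=Mr+\Delta^\beta$. An *attempt* is a fresh iteration of size $2\Delta$, made while $\ell$ is the finest level, at a point $x$ with $\|x\|\le r$ and $(x,\Delta)$ thin. Each counted iteration but the first directly follows an attempt. We show that each attempt leads to level $\ell+1$ within four iterations, with conditional probability at least $ca^{n-1}$. The expected number of attempts is then at most $Ca^{1-n}\le C\Delta^{-\beta n}$, as required.

All points below have norm at most $7r\le7a/M$. For small $r$, the error in (2.5) is at most $a/M$. Put $b=a/(2C_0)$. If $M\ge14C_0$, then (2.3) has the following consequence: at a point with $\|v\|\le b\Delta$, every poll of size $\Delta$, $2\Delta$ or $4\Delta$ with $\min_j\|Pd^j\|\ge a$ fails. This applies to the stored poll. By Lemma 3.1(ii), it applies to a fresh poll with probability at least $1/2$. This settles the case $\|v(x)\|\le b\Delta$.

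Otherwise let $w=-v(x)/(2\Delta)$. By Lemma 3.3(i), $\|d(w)-u^*\|\le\mu/4$. With probability at least $ca^{n-1}$, the seed of the attempt satisfies $\|He_1-d(w)\|\le a/M$. In that case (2.2) gives
$$\|v(x+2\Delta d^1)\|+|\varphi(x+2\Delta d^1)-\varphi(x)|\le Ca\Delta/M,$$
with $C$ independent of $M$. Since $\psi(v(x))\ge cb\Delta$, for large $M$ the direction $d^1$ improves and leads to a point with $\|v\|\le b\Delta$. By Lemma 3.3(ii) it is the only improving direction, so it is taken. With probability at least $1/4$, two fresh failures follow, and then the stored poll fails. ∎

Next we show that the iterates are unlikely to cross from radius $r$ to radius $r/2$ while the levels are steep, or for a long time afterwards.

**Lemma 4.3.** *Let $r$ be small. Suppose that at a bounded stopping time $S$,*
$$\|x_S\|\ge r,\qquad f(x_S)\le r^{1.1},\qquad\Delta_S\le r^{1.1}.\tag{4.2}$$
*Let $\ell^*$ be the finest level at time $S$. Let $L>\ell^*$ satisfy $2^{-L/2}\le r^{1.1}$, and suppose that levels $\ell^*,\dots,L-1$ are $r$-steep. Then, with probability at least $1-Cr^{0.05}$ given $\mathcal G_S$,*
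$$\|x_k\|\ge r/2\qquad\text{for all }S\le k\le\tau_L+2^{L/2}.$$

*Proof.* We first exclude long steps. Put $R=r^{1.05}$ and $p=100n$. Take $\eta$ from Lemma 3.4 with $\delta=2^{-p-1}$, and set
$$\Psi_k=\Delta_k^p+(2^p/\eta)R^{p-1}f(x_k).$$
Every iteration raises $\Psi$ by at most $2^p\Delta_k^p$. While $\Delta_k<R$, a fresh iteration lowers $\Psi$ by at least $(1-2^{-p})\Delta_k^p$ with probability at least $1-\delta$. Its expected increment is therefore nonpositive. By (2.6), all stored iterations together add at most
$$C\sum_{\ell\ge\ell^*}4^{n\ell}2^{-p\ell}\le C\Delta_S^{p-2n}.$$
Optional stopping gives
$$\mathbb P\Big(\sup_{k\ge S}\Delta_k\ge R\,\Big|\,\mathcal G_S\Big)\le C\,\frac{\Delta_S^{p-2n}+R^{p-1}r^{1.1}}{R^p}\le Cr^{0.05}.\tag{4.3}$$

We now exclude a crossing by short steps. Let $T_0$ be the smaller of $\lfloor\tau_L+2^{L/2}\rfloor$ and the first $k\ge S$ with $\Delta_k\ge R$. Let $S'$ be the first $k\ge S$ with $\|x_k\|\le3r/4$. If $S'\ge T_0$, then $\|x_k\|\ge3r/4-R$ up to time $T_0$.

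Suppose that $S'<T_0$, so that $\|x_{S'}\|\ge3r/4-R$. Let $T$ be the smaller of $T_0$ and the first $k$ with $\sum_{j=S'}^{k-1}\Delta_j\ge r/8$. On $[S',T)$ the iterates have norm at most $r$. Apply Lemma 3.5, and bound $\Theta$ by Lemma 4.2 at the levels below $L$. At most $2^{L/2}$ iterations have level $L$ or more. Hence
$$\mathbb E\Big[\sum_{k=S'}^{T-1}\Delta_k\,\Big|\,\mathcal G_{S'}\Big]\le C\Big(R+r^{1.1}+\sum_{\ell\ge\ell^*}2^{-0.98\ell}+2^{-L/2}\Big)\le Cr^{1.05}.$$
By Markov's inequality, the sum is below $r/8$ except with probability $Cr^{0.05}$. When it is below $r/8$, we have $T=T_0$, and $\|x_k\|\ge3r/4-R-r/8\ge r/2$ up to that time. Together with (4.3), this proves the lemma. ∎

The upper bound supplies the hypothesis $f(x_S)\le r^{1.1}$ at each smaller scale, so Lemma 4.3 can be applied repeatedly.

**Lemma 4.4.** *Let $r_0$ be small enough. Suppose that (4.2) holds with $r=r_0$ at an iteration $S=k_0$, and that the finest level $\ell^*$ at that time is $r_0$-steep. Condition on $\mathcal F_{k_0}$ and $\omega^{\ell^*}$. Then, for each sufficiently large $L$, with probability at least $1/2$,*
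$$f(x_k)\ge cL^{-2/\nu}\qquad\text{for all }k\le\tau_L+2^{L/2}.$$

*Proof.* Put $r_j=2^{-j}r_0$. Let $\gamma$ be a small constant, and let $J$ be the least index with $Lr_J^\nu\le\gamma$. Define
$$L_0=\ell^*+1,\qquad L_j=L_0+\lceil r_j^{-3\nu/4}\rceil\quad(1\le j\le J),\qquad L_{J+1}=L.$$
For large $L$ we have $J\ge1$, $r_J\asymp L^{-1/\nu}$ and $L_J<L$. Put $S_0=k_0$ and $S_j=\tau_{L_j}$ for $1\le j\le J$.

For $j=0,\dots,J$, we apply Lemma 4.3 at time $S_j$, with radius $r_j$ and final level $L_{j+1}$. Each application supplies the condition $\|x_{S_{j+1}}\|\ge r_{j+1}$ for the next. The conditions on $\Delta_{S_j}$ and $2^{-L_{j+1}/2}$ hold because $r_0$ is small. The chain can break in three ways.

1. For some $j\ge1$, $f(x_{S_j})>r_j^{1.1}$. By Proposition 4.1, $\mathbb Ef(x_{S_j})\le Cr_j^{1.5}$. The total probability is at most $C\sum_jr_j^{0.4}$.
2. For some $j$, a level in $[L_j,L_{j+1})$ is not $r_j$-steep. By (4.1), the total probability is at most $C(\sum_jr_j^{\nu/4}+\gamma+2^{-\beta\ell^*})$, where $2^{-\ell^*}\le r_0$.
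3. The hypotheses of Lemma 4.3 hold but its conclusion fails. The total probability is at most $C\sum_jr_j^{0.05}$.

For small $r_0$ and $\gamma$, these add up to at most $1/2$. If the chain does not break, then $\|x_k\|\ge r_J/2$ at $k=\lfloor\tau_L+2^{L/2}\rfloor$. Quadratic growth and the monotonicity of $f(x_k)$ finish the proof. ∎

It remains to reach such a state from the given starting point.

**Lemma 4.5.** *Suppose that some coordinate of $x_0-\bar x$ is not a dyadic rational. Then there are arbitrarily small $r_0$ for which the hypotheses of Lemma 4.4 hold at some iteration with positive probability.*

*Proof.* No iterate equals $0$, and $\varepsilon_\ell\to0$ almost surely by Proposition 4.1. There are countably many possible states. So with positive probability a new finest level is reached in a given state $(x,\Delta)$, where $\varepsilon=f(x)>0$ and $\Delta$ are as small as we wish.

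By (2.4) and Lemma 3.1(ii), there is $C_1$ with the following property.

> $(\dagger)$ At a point with $f\le\varepsilon$, a poll with a new seed and a small size $\Delta>C_1\varepsilon$ fails with probability at least $1/2$.

After a run of failures, we may thus assume that $\Delta\le C_1\varepsilon$, still at a new finest level $\ell^*$. Put $r_0=\varepsilon^{0.9}$, so that $r_0^{1.1}=\varepsilon^{0.99}$. If $\|x\|\ge r_0$, we are done by (4.1). Otherwise $|\varphi(x)|\le C\varepsilon^{1.8}$, so $v_0=\|v(x)\|\asymp\varepsilon$. We construct a run of successes that reaches $\|x\|\ge r_0$. Fix a constant $K\ge4C_0/\mu$ with $C_1\varepsilon\le Kv_0$.

Consider any state with a new seed and
$$\|x\|<r_0,\qquad\Delta\le6r_0,\qquad\|v(x)\|\ge\varepsilon^{1.2}.\tag{4.4}$$
Define $w$ by (3.3). Then $\|w\|\ge\varepsilon^{0.3}/12$, which is much larger than $r_0+\Delta^{1/2}$. By (2.2) and (2.5), the direction $d^1$ improves whenever $\|He_1-d(w)\|\le c\|w\|$. There are two types of step.

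- If $\Delta\le K\|v(x)\|$, this event has probability bounded below independently of $\varepsilon$. By Lemma 3.1(i)–(ii), we can discard an event of smaller probability so that, in addition, $\min_j\|Pd^j\|\ge c$ and $\|v\|\ge c\Delta$ at every poll point.
- If $\Delta>K\|v(x)\|$, Lemma 3.3(ii) forces the choice of $d^1$. The new value of $\|v\|$ is at least one third of the old one.

The first step is of the first type, so level $\ell^*$ is $r_0$-steep. All later steps follow successes and are fresh.

We check that (4.4) persists. Each step changes $v$ by at most $2\Delta$ and doubles $\Delta$. So $\|v\|\ge v_0/2$ after all steps with $\Delta\le v_0/8$. From then on, a step of the first type leaves $\|v\|\ge c\varepsilon$. The run reaches $\|x\|\ge r_0$ no later than its first step with $\Delta\ge3r_0$, which takes at most $0.1\log_2(1/\varepsilon)+C$ further steps. Throughout, therefore,
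$$\|v\|\ge c\,\varepsilon^{1+0.1\log_23}\ge\varepsilon^{1.2}.$$
So the whole run has positive probability. By $(\dagger)$, a run of fresh failures then brings $\Delta$ down to at most $r_0^{1.1}$, again with positive probability. ∎

We can now state the main result.

**Theorem 4.6.** *Let $f$ satisfy Assumptions 1.1–1.4, and suppose that some coordinate of $x_0-\bar x$ is not a dyadic rational. Run random OrthoMADS without a search step, with any rule for choosing among improving poll points. Then there are constants $c,C>0$, depending on $f$, $x_0$ and the rule, such that for all $\ell\ge1$ and $N\ge2$,*
$$c\,\ell^{-2/\nu}\le\mathbb Ef(x_{\tau_\ell})-f(\bar x)\le C\,\ell^{-2/\nu},$$
$$c\,(\log N)^{-2/\nu}\le\mathbb Ef(x_N)-f(\bar x)\le C\,(\log N)^{-2/\nu}.$$

*Proof.* The first upper bound is Proposition 4.1. By (2.6), for large $N$ we have $\tau_\ell\le N$ for some $\ell\asymp\log N$, which gives the second.

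By Lemmas 4.4 and 4.5, there is $\alpha>0$ such that, for each large $L$, with probability at least $\alpha$ we have $f(x_k)\ge cL^{-2/\nu}$ for all $k\le\tau_L+2^{L/2}$. Taking $L=\ell$ and $L=\lceil2\log_2N\rceil$ gives the lower bounds for large $\ell$ and $N$. Monotonicity extends them to the remaining values. ∎

## 5 Deterministic OrthoMADS

Lemma 3.4 is not available for Halton seeds, because the slabs in its proof depend on earlier seeds. We replace it by a pigeonhole argument. Among $\nu+2$ iterates near $0$, two share an active index $i$. The decrease between them is then governed by $g_i^\top W$, where $W$ is a sum of steps, and this quantity does not depend on the position.

Put $B=4(\nu+1)$, and let $H_t$ be the reflection for Halton index $t$. A *pattern* is one of the finitely many expressions
$$W(t)=\sum_{s\in I}\pm2^{a_s}H_{t+s}e_{j_s},\qquad\emptyset\ne I\subset\{0,\dots,B-1\},\quad a_s\in\mathbb Z,\quad|a_s|\le B.$$
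Call $t$ *$\delta$-bad* if $|g_i^\top W(t)|\le\delta$ for some pattern and some $i\in A$.

**Lemma 5.1.** *There are $\delta>0$ and a multiple $\Lambda$ of $B$ such that any $\Lambda$ consecutive indices contain at most $\Lambda/(8B)$ that are $\delta$-bad.*

*Proof.* We use the standard dynamical description of the Halton sequence [8]. Let $G$ be the product of the groups of $\pi$-adic integers over the first $n$ primes $\pi$, with the integers embedded diagonally. Digit reversal defines a continuous map $\Phi:G\to[0,1]^n$ that sends Haar measure to Lebesgue measure, and $u_t=\Phi(t)$. The translation $z\mapsto z+1$ is uniquely ergodic.

Each pattern extends to a function $W(z)$ that is continuous outside the closed null set
$$Z=\{z:\Phi(z+s)=\tfrac12\mathbf 1\text{ for some }0\le s<B\}.$$
We claim that $g_i^\top W(z)\ne0$ almost everywhere.

Up to a null set, $G$ is a countable union of cylinders on which adding $0,\dots,B-1$ changes only the digits that define the cylinder. On such a cylinder, $\Phi(z+s)=\Phi(z)+b_s$ with distinct constant vectors $b_s$. Hence $g_i^\top W(z)=F(\Phi(z))$, where
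$$F(y)=\sum_{s\in I}\pm2^{a_s}\,g_i^\top H\Big(\frac{y-y_s}{\|y-y_s\|}\Big)e_{j_s},\qquad y_s=\tfrac12\mathbf 1-b_s .$$
Since $g_i\ne0$ and $n\ge2$, the function $g_i^\top H(\omega)e_j=g_i^\top e_j-2\omega_j\,g_i^\top\omega$ is not constant on the sphere. So $F$ has no limit at $y_s$ for $s\in I$, and in particular it is not identically zero. It is analytic on the connected complement of these points, so its zero set is null. This proves the claim.

Let $K_\delta$ be the union of $Z$ and all the sets $\{|g_i^\top W|\le\delta\}$. It is closed, and by the claim its measure is below $1/(16B)$ for small $\delta$. By unique ergodicity, every sufficiently long orbit segment spends at most a fraction $1/(8B)$ of its time in $K_\delta$. ∎

**Theorem 5.2.** *Let $f$ satisfy Assumptions 1.1–1.3. For almost every orthogonal matrix $Q$, the function $x\mapsto f(Qx)$ has the following property. Let $\eta>0$, and let $x_0$ be any point of its ridge with sufficiently small error $\varepsilon>0$. Then deterministic OrthoMADS without a search step, started at $x_0$, needs at least $\exp(\varepsilon^{-\nu/2+\eta})$ iterations to reach error $\varepsilon/2$, however it chooses among improving poll points.*

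*Proof.* We may assume that $\eta<\nu/2$. For Haar-distributed $Q$, the $\mathcal V$-space of the rotated function is uniformly distributed. For a fixed $d\ne0$, the event $\|Pd\|\le a\|d\|$ therefore has probability at most $Ca^\nu$. The stored directions form a fixed sequence. By the Borel–Cantelli lemma, for almost every $Q$ and every $\zeta>0$, there is $c>0$ such that all stored directions $d$ of all levels $\ell\ge0$ satisfy
$$\|Pd\|\ge c(1+\ell)^{-(1+\zeta)/\nu}\|d\|.$$
Fix such a $Q$, and write $f$ for the rotated function.

Since $v(x_0)=0$, (2.3) and (2.4) show that an improving step at $x_0$ has $\|Pz\|\le C\sqrt\varepsilon\|z\|$. Hence the first
$$L=\lfloor c\,\varepsilon^{-\nu/(2+2\zeta)}\rfloor$$
iterations fail. From then on, every stored iteration has size at most $2^{-L}$. Every later poll size is at most $C\sqrt\varepsilon$, because longer steps cannot succeed.

Divide the iterations from $L$ onwards into windows of length $\Lambda$, and each window into blocks of length $B$. Consider a window of fresh iterations, with initial poll size $\Delta$. Its Halton indices are consecutive. Call a block *good* if its first index is not $\delta$-bad.

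Suppose that a good block contains at least $\nu+1$ successes. Let $t$ be its first index and $\Delta'\ge2^{-\Lambda}\Delta$ its initial poll size. Two distinct iterates $x',x''$ of this block share an active index $i\in A$. By (2.5), $x''-x'=\Delta'(W(t)+O(\varepsilon^{1/4}))$ for some pattern $W$. For small $\varepsilon$, the decrease of $f$ over the block is therefore at least
$$|f_i(x'')-f_i(x')|\ge\big(|g_i^\top W(t)|-C\varepsilon^{1/4}\big)\Delta'\ge\delta2^{-\Lambda-1}\Delta .$$

If no good block contains $\nu+1$ successes, then by Lemma 5.1 the window has at most $\Lambda/8+\Lambda/4$ successes. The poll size then falls at least by half over the window.

In both cases the potential $\Delta_k+(2^{2\Lambda+2}/\delta)f(x_k)$ falls by at least $\Delta/2$ over the window, and the distance travelled is at most $2^\Lambda\Delta$. In a window that contains a stored iteration, both the distance travelled and the rise of the potential are at most $C2^{-L}$. Summing over the windows gives, for $N\ge1$,
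$$\|x_N-x_0\|\le C(\varepsilon+N2^{-L}).$$

If $f(x_N)\le\varepsilon/2$, then $\varphi(x_N)\le\varepsilon/2$, whereas $\varphi(x_0)=\varepsilon$. By (2.2), this requires $\|x_N-x_0\|\ge c\sqrt\varepsilon$. Thus $N\ge c\sqrt\varepsilon\,2^L$, and the theorem follows on taking $\zeta$ small. ∎

## 6 Conclusion

The dimension of the $\mathcal V$-space determines the speed of the OrthoMADS poll on nondegenerate convex finite-max problems. With random seeds, the expected error has exact order $(\log N)^{-2/\dim\mathcal V}$. With Halton seeds, the same exponent appears as a worst-case lower bound for almost every orientation. The poll size is also a poor measure of accuracy on these problems. Stopping at size $\Delta$ leaves an expected error of order $(\log(1/\Delta))^{-2/\dim\mathcal V}$, compared with $O(\Delta^2)$ in the smooth strongly convex case.

The results have three limits. First, they concern the poll alone. NOMAD adds search steps and other devices, so our theorems are consistent with the experiments in [10] but do not describe those runs. Second, the lower bound of Theorem 4.6 comes from an event whose probability depends on the starting point and may be small; we have not proved an almost sure version. Third, for Halton seeds we have no matching upper bound, and the starting point in Theorem 5.2 depends on $\varepsilon$.

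No reordering of the poll points changes the rate. A faster method must change the directions, the update of the poll size or the search step. Using the derivative-free $\mathcal U$-step of [10] as the search step is a natural candidate.
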